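# A Short Proof of the Fairness–Welfare Tradeoff for Inverse Proportional Allocation

Claude

*Autonomous unpublished manuscript*

## Abstract

Chawla and Jagadeesan introduced Inverse Proportional Allocation (IPA), an ad auction that gives similar allocations to users with similar values. They proved that it is value stable, that it obtains a constant fraction of the optimal social welfare, and that no equally stable auction on $k$ advertisers improves this fraction by more than $1/k$. Most of their proof concerns stability, where it tracks how the set of served advertisers changes with the values.

We prove the theorem, with the same constants, without tracking this set. Stability becomes a chain of four inequalities comparing an advertiser who gains allocation with one who loses it. The same comparison yields an auction within $1/k$ of optimal for every continuous constraint in the broader class that Chawla and Jagadeesan consider, where their guarantee loses a logarithmic factor.

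## 1 Introduction

An advertising platform can treat two similar people very differently even if no advertiser does. Suppose that two employers bid almost equally for Alice and Bob, with the first narrowly ahead on Alice and the second narrowly ahead on Bob. If the highest bid wins, the two users never see the same job. This conflicts with individual fairness [8], and it led Chawla, Ilvento and Jagadeesan [2] to ask how much welfare an auction must give up to avoid such outcomes.

Chawla and Jagadeesan [3] answered the question for a single ad slot. In their model, $k$ advertisers report values $v=(v_1,\dots,v_k)$ for a user, and the auction shows ad $i$ with probability $a_i(v)$. The auction is *value stable* with respect to $f$ if changing every value by a factor of at most $\lambda$ moves every probability by at most $f(\lambda)$. Their main theorem is the following.

**Theorem 1** ([3]). *For $\ell\in(0,\infty)$, let*
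$$f_\ell(\lambda)=1-\lambda^{-2\ell}\qquad\text{and}\qquad \alpha_\ell=1-\frac1{\ell+1}\Big(\frac{\ell}{\ell+1}\Big)^{\ell}.$$
*For every number $k$ of advertisers:*

1. *IPA with parameter $\ell$ is value stable with respect to $f_\ell$.*
2. *It achieves an $\alpha_\ell$-approximation to social welfare. Here $\alpha_1=3/4$, and $\alpha_\ell\to1$ as $\ell\to\infty$.*
3. *No allocation rule that is value stable with respect to $f_\ell$ achieves an approximation better than $\alpha_\ell+1/k$.*

**We give a short, self-contained proof of this theorem.**

### 1.1 Our contributions

**Stability from two advertisers.** The difficulty of Theorem 1 lies in part 1. The proof in [3], which is the simplest earlier one known to us, works with a closed formula for the allocation. That formula depends on the set of advertisers who are served, and the set changes with the values. The proof therefore takes four steps:

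- a reduction, by monotonicity and scale invariance, to a change in a single value;
- a lemma comparing the formula across nested sets of advertisers;
- a lemma bounding the change for a fixed set, by three cases and a derivative computation;
- three further cases, according to whether the advertiser is served before and after the change.

Our proof uses none of these steps. The definition of IPA shows that every served advertiser maximizes the quantity $(1-a_i)v_i^\ell$. If advertiser $i$ gains allocation when the values change, then some advertiser $j$ loses. So $j$ is a maximizer before the change and $i$ is a maximizer after it. Combining these two facts gives part 1.

**Welfare and optimality.** Parts 2 and 3 already had short proofs, which we include in full. For part 2 we follow the idea of [3], with the maximizing property replacing the closed formula. For part 3 we use the instance of [2, 3].

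### 1.2 Further extensions

Chawla and Jagadeesan also consider non-decreasing constraints $f$ with $f(\lambda)/\ln\lambda$ non-increasing. They show that a mixture of IPA and the uniform allocation is within a logarithmic factor of optimal, and they ask whether this loss can be avoided. Our comparison of two advertisers removes the loss for continuous constraints, using a rule that generalizes IPA.

**Theorem 2** (Informal). *For every continuous constraint $f$ in this class, some truthful rule is value stable with respect to $f$ and has an approximation ratio within an additive $1/k$ of the best possible.*

### 1.3 Other related work

Besides [3], the closest work is that of Chawla, Rezvan and Sauerberg [4], who extend IPA to several slots. They describe the stability of their extension as following from the single-slot case; we have not examined the proof in their appendix.

The ingredients of our argument are familiar from equilibrium analysis. For $\ell=1$, the maximizing property is the equilibrium condition of the proportional allocation game of Johari and Tsitsiklis [10] with linear utilities. The link between that game and IPA is noted in [3]. The property also has the form of Wardrop's condition for routing on parallel links, and Correa, Schulz and Stier-Moses [6] relate the two games. Pairing a coordinate that rises with one that falls is a standard way to compare equilibria; see [5] for monotonicity results in that area. Our contribution is to observe that this device gives the sharp stability bound directly.

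The rule behind Theorem 2 applies a fixed function to each score, after a common shift chosen to make the probabilities sum to one. This construction appears in the implicitly normalized forecaster of Audibert and Bubeck [1] and in the sparsemax of Martins and Astudillo [11]. Epasto et al. [9] study related tradeoffs between approximation and smoothness.

### 1.4 Outline for the rest of the paper

Section 2 gives the model. Section 3 defines IPA, records the maximizing property, and proves the welfare bound. Section 4 proves value stability. Section 5.1 completes the proof of Theorem 1, and the rest of Section 5 treats general constraints.

## 2 Ad auctions and value stability

An *allocation rule* maps each value vector $v\in[0,\infty)^k$ to a probability vector $a(v)$ on $[k]$. Such a rule is prior free, since it sees only $v$. We write $a=a(v)$ and $a'=a(v')$, and we call advertiser $i$ *served* if $a_i>0$. A rule is *monotone* if $a_i$ is non-decreasing in $v_i$. This is the standard condition for truthful payments to exist.

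**Value stability.** For $1\le\lambda<\infty$, two vectors $v,v'$ are *$\lambda$-close* if $v_i\le\lambda v'_i$ and $v'_i\le\lambda v_i$ for all $i$. Any two vectors are $\infty$-close. Allocations are compared one coordinate at a time, as in the multiple-task fairness of Dwork and Ilvento [7].

**Definition 3** ([3]). Let $f:[1,\infty]\to[0,1]$ be non-decreasing. A rule is **value stable** with respect to $f$ if $|a_i-a'_i|\le f(\lambda)$ for all $i$ whenever $v$ and $v'$ are $\lambda$-close.

**Social welfare.** The benchmark is the welfare of always showing the ad with the highest value.

**Definition 4.** A rule achieves an **$\alpha$-approximation** if $a(v)\cdot v\ge\alpha\max_i v_i$ for all $v$.

## 3 Inverse Proportional Allocation and its guarantees

IPA starts each advertiser at one unit and removes allocation at rate $v_i^{-\ell}$ until one unit remains in total.

**Definition 5** ([3]). For $v\ne0$, **IPA with parameter $\ell$** gives nothing to advertisers of value zero, and gives the others
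$$a_i=\max\big(0,\;1-t/v_i^{\ell}\big),$$
where $t\ge0$ is chosen so that $\sum_i a_i=1$. For $v=0$ the allocation is uniform.

There is exactly one such $t$: the sum is at least $1$ at $t=0$, and it decreases continuously and strictly until it reaches $0$. Appendix A confirms that the sorting algorithm in [3] computes this rule.

The following lemma is the maximizing property described in the introduction.

**Lemma 6.** *Under IPA, if advertiser $j$ is served, then for every $i$,*
$$(1-a_i)\,v_i^\ell\;\le\;(1-a_j)\,v_j^\ell .$$

*Proof.* For $v=0$ both sides vanish. Otherwise the left side equals $\min(v_i^\ell,t)$ and the right side equals $t$. ∎

### 3.1 The value stability of IPA

**Theorem 7.** *For every $\ell>0$ and every $k$, IPA with parameter $\ell$ is value stable with respect to $f_\ell$.*

We prove this in Section 4.

### 3.2 The social welfare of IPA

On $[0,1]$, the function $x^\ell(1-x)$ is largest at $x=\ell/(\ell+1)$. Hence
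$$\alpha_\ell=\min_{0\le x\le1}\big(1-x^\ell+x^{\ell+1}\big).\tag{1}$$
The formula in Theorem 1 gives $\alpha_1=3/4$ and $\alpha_\ell\ge\ell/(\ell+1)$, so $\alpha_\ell\to1$ as $\ell\to\infty$.

**Theorem 8.** *For every $\ell>0$ and every $k$, IPA with parameter $\ell$ achieves an $\alpha_\ell$-approximation.*

*Proof.* Let $v_1$ be the largest value, and write $1-a_1=x^\ell$ with $x\in[0,1]$. By Lemma 6, every served advertiser $j$ has $v_j^\ell\ge(1-a_1)v_1^\ell$, that is, $v_j\ge xv_1$. Therefore
$$a\cdot v\;\ge\;a_1v_1+(1-a_1)\,xv_1\;=\;(1-x^\ell+x^{\ell+1})\,v_1\;\ge\;\alpha_\ell\, v_1.\qquad∎$$

## 4 An analysis of value stability

We apply Lemma 6 once to each of the two value vectors.

*Proof of Theorem 7.* Let $v$ and $v'$ be $\lambda$-close. Since $f_\ell(\infty)=1$, we may take $\lambda$ finite. The two vectors then have the same zero coordinates, and $a$ and $a'$ agree on those. By symmetry, it remains to consider an advertiser $i$ with $v_i>0$ and $a'_i>a_i$.

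Both allocations sum to $1$, so some $j$ has $a'_j<a_j$. Thus $j$ is served under $v$, and $i$ is served under $v'$. It follows that
$$
\begin{aligned}
(1-a_i)\,v_i^\ell
&\le (1-a_j)\,v_j^\ell &&\text{by Lemma 6 for } v,\\
&\le \lambda^{\ell}\,(1-a'_j)\,(v'_j)^\ell &&\text{since } a'_j<a_j \text{ and } v_j\le\lambda v'_j,\\
&\le \lambda^{\ell}\,(1-a'_i)\,(v'_i)^\ell &&\text{by Lemma 6 for } v',\\
&\le \lambda^{2\ell}\,(1-a'_i)\,v_i^\ell &&\text{since } v'_i\le\lambda v_i.
\end{aligned}
$$
Hence $1-a'_i\ge\lambda^{-2\ell}(1-a_i)$, which rearranges to
$$a'_i-a_i\;\le\;(1-\lambda^{-2\ell})(1-a_i)\;\le\; f_\ell(\lambda).\qquad∎$$

**Remark 9.** Three other known facts follow in the same way. None is needed for Theorem 1.

- *IPA is monotone* [3]. Suppose that $v'$ is obtained by lowering $v_i$ alone, and that $a'_i>a_i$. The chain then holds without the factors of $\lambda$. It gives $a'_i\le a_i$, a contradiction.
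- *The function $f_\ell$ is sharp for IPA as $k\to\infty$* [3]. Take $v=(1,\dots,1)$ and $v'=(\lambda,1/\lambda,\dots,1/\lambda)$. Either $a'_1=1$, or another advertiser is served and Lemma 6 gives $1-a'_1\le\lambda^{-2\ell}$. So $a'_1-a_1\ge f_\ell(\lambda)-1/k$.
- *The same stability bound holds for $m$ identical slots* [4, Lemma 3.3]. On vectors with at least $m$ positive values, choose $t$ so that $\sum_i a_i=m$. The proof is unchanged, because it uses only that the two totals are equal.

## 5 Near-optimality and general constraints

For a non-decreasing constraint $f$, define
$$\alpha(f)=\inf_{1\le\lambda<\infty}\Big[f(\lambda)+\lambda^{-2}\big(1-f(\lambda)\big)\Big].$$
Substituting $x=\lambda^{-2}$ in (1) shows that $\alpha(f_\ell)=\alpha_\ell$.

### 5.1 Optimality of IPA

**Theorem 10** ([2, 3]). *No rule on $k$ advertisers that is value stable with respect to $f$ achieves an approximation better than $\alpha(f)+1/k$.*

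*Proof.* On the all-ones vector, some advertiser $i$ receives at most $1/k$. Raise her value to $\lambda$ and lower all the others to $1/\lambda$. By stability, her new allocation $p$ is at most $f(\lambda)+1/k$. The rule then obtains a fraction
$$\lambda^{-2}+(1-\lambda^{-2})\,p\;\le\; f(\lambda)+\lambda^{-2}\big(1-f(\lambda)\big)+1/k$$
of the optimal welfare. Take the infimum over $\lambda$. ∎

Theorems 7, 8 and 10 give the three parts of Theorem 1, whose proof is now complete. (The formal restatement in Section 5.1 of [3] reads $\alpha_\ell-1/k$. This is a misprint: the introduction and the proof there both give the plus sign.)

### 5.2 Capped IPA

Call $f$ *regular* if it is non-decreasing and $f(\lambda)/\ln\lambda$ is non-increasing on $(1,\infty)$. *Capped IPA* runs IPA with parameter $\ell$ with probability $\beta$, and otherwise allocates uniformly. For completeness we derive its guarantee, following the argument of [3].

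**Theorem 11** ([3]). *Let $f$ be regular and let $0<\alpha\le1$. Suppose that for every $k$, some rule that is value stable with respect to $f$ achieves an $\alpha$-approximation. Then some capped IPA is value stable with respect to $f$ and achieves an approximation of at least $\frac{\alpha/2}{1+2\ln(1/\alpha)}$.*

*Proof.* Letting $k\to\infty$ in Theorem 10 gives $\alpha\le\alpha(f)$. If $\alpha=1$, this forces $f=1$ on $(1,\infty]$, and $\ell=\beta=1$ suffices.

Otherwise take $\beta=f(1/\alpha)$ and $\ell=1/(2\ln(1/\alpha))$. Then $\alpha\le\alpha(f)\le\beta+\alpha^2(1-\beta)$, so $\beta\ge\alpha/(1+\alpha)\ge\alpha/2$. By regularity,
$$f(\lambda)\ge\beta\min(1,\,2\ell\ln\lambda)\ge\beta f_\ell(\lambda),$$
so Theorem 7 gives stability. By Theorem 8, the approximation is at least $\beta\alpha_\ell\ge\beta\ell/(\ell+1)=\beta/(1+2\ln(1/\alpha))$. ∎

### 5.3 Removing the logarithmic loss

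When $t>0$, the allocation that IPA gives a served advertiser can be written as $f_\ell(s\sqrt{v_i})$, with $s=t^{-1/(2\ell)}$. This suggests using the constraint itself as the allocation curve.

Let $f$ be regular and continuous on $[1,\infty)$. As in the model of [3], we take $f(1)=0$ and $f(\infty)=1$; the limit $M=\lim_{\lambda\to\infty}f(\lambda)$ may be smaller than $1$. Extend $f$ by zero on $[0,1]$. Then
$$f(\lambda z)\le f(z)+f(\lambda)\qquad\text{for all finite } z\ge0 \text{ and } \lambda\ge1.\tag{2}$$
If $z\le1$ or $\lambda=1$, this holds by monotonicity. Otherwise, regularity gives $f(y)\ge f(\lambda z)\ln y/\ln(\lambda z)$ for both $y=z$ and $y=\lambda$, and we add the two inequalities.

**Definition 12.** The **threshold rule for $f$** is uniform at $v=0$. On a vector with $m\ge1$ positive values, it acts as follows.

1. If $mM\le1$, it allocates uniformly among those $m$ advertisers.
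2. If $mM>1$, it sets $a_i=f(s\sqrt{v_i})$, for the least $s>0$ such that $\sum_i a_i=1$.

Such an $s$ exists because the sum is continuous in $s$, vanishes at $s=0$, and tends to $mM>1$.

**Theorem 13.** *For every such $f$ and every $k$, the threshold rule is value stable with respect to $f$, achieves an $\alpha(f)$-approximation, and is monotone. By Theorem 10, its approximation ratio is within $1/k$ of optimal.*

*Proof.* **Stability.** Let $v,v'$ be $\lambda$-close, where again we may take $\lambda$ finite. They have the same support, so the same case of the definition applies to both. Only in the second case can the allocations differ; let $s,s'$ be the two multipliers. If $a'_i>a_i$, pick $j$ with $a'_j<a_j$. Since $f$ is non-decreasing,
$$s'\sqrt{v'_j}<s\sqrt{v_j}\le s\sqrt{\lambda v'_j}.$$
So $s'<\sqrt\lambda\,s$, and hence $s'\sqrt{v'_i}\le\lambda s\sqrt{v_i}$. Now (2) gives $a'_i\le a_i+f(\lambda)$.

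**Welfare.** Let $v_1>0$ be the largest value. In the first case, the welfare is at least $v_1/m\ge Mv_1\ge\alpha(f)v_1$. In the second, every served advertiser $j$ has $s\sqrt{v_j}>1$. Put $z=s\sqrt{v_1}>1$. Then $a_1=f(z)$, and $v_j>z^{-2}v_1$ for every served $j$. Therefore
$$a\cdot v\ge\big[f(z)+z^{-2}(1-f(z))\big]v_1\ge\alpha(f)\,v_1 .$$

**Monotonicity.** Let $v'$ be obtained by raising $v_i$ alone. If $v_i=0$, then either $a_i=0$, or $v=0$ and $a'_i=1$. If $v_i>0$, the support is unchanged, so only the second case matters. There, $a'_i<a_i$ would force $s'<s$. No other advertiser could then gain, although both allocations sum to $1$. ∎

## 6 Future work

The bounds above match as $k\to\infty$, but they do not determine the best ratio for a fixed number of advertisers. Our comparison also controls only one advertiser's allocation at a time. It would be interesting to find an equally direct treatment of total variation fairness [2] and subset fairness [3], which constrain groups of ads.

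## References

1. J.-Y. Audibert and S. Bubeck. Minimax policies for adversarial and stochastic bandits. *COLT*, 2009.
2. S. Chawla, C. Ilvento and M. Jagadeesan. Multi-category fairness in sponsored search auctions. *Conference on Fairness, Accountability, and Transparency*, 2020. arXiv:1906.08732.
3. S. Chawla and M. Jagadeesan. Individual fairness in advertising auctions through inverse proportionality. *ITCS*, 2022. arXiv:2003.13966.
4. S. Chawla, R. Rezvan and N. Sauerberg. Individually-fair auctions for multi-slot sponsored search. *FORC*, 2022. Numbering follows arXiv:2204.04136.
5. R. Cominetti, V. Dose and M. Scarsini. Monotonicity of equilibria in nonatomic congestion games. arXiv:2308.00434, 2023.
6. J. R. Correa, A. S. Schulz and N. E. Stier-Moses. The price of anarchy of the proportional allocation mechanism revisited. *WINE*, 109–120, 2013.
7. C. Dwork and C. Ilvento. Fairness under composition. *ITCS*, 2019.
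8. C. Dwork, M. Hardt, T. Pitassi, O. Reingold and R. Zemel. Fairness through awareness. *ITCS*, 2012.
9. A. Epasto, M. Mahdian, V. Mirrokni and M. Zampetakis. Optimal approximation–smoothness tradeoffs for soft-max functions. *NeurIPS*, 2020. arXiv:2010.11450.
10. R. Johari and J. N. Tsitsiklis. Efficiency loss in a network resource allocation game. *Mathematics of Operations Research*, 29(3):407–435, 2004.
11. A. F. T. Martins and R. F. Astudillo. From softmax to sparsemax: a sparse model of attention and multi-label classification. *ICML*, 2016. arXiv:1602.02068.

## Appendix A. The algorithmic formulation

Definition 5 is Formulation 1 of [3], which is presented there as equivalent to a sorting algorithm. We verify the equivalence here.

The algorithm is uniform at $v=0$. Otherwise it sorts the values so that $v_1\le\dots\le v_k$. Write $g_j=v_j^{-\ell}$ for positive $v_j$. The algorithm finds the least index $r$ such that $v_r>0$ and $(k-r)g_r<\sum_{j\ge r}g_j$; the index $k$ always qualifies. It outputs $a_i=0$ for $i<r$, and
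$$a_i=1-tg_i\quad\text{for } i\ge r,\qquad\text{where } t=\frac{k-r}{\sum_{j\ge r}g_j}.$$

These numbers sum to $1$. The choice of $r$ gives $tg_i\le tg_r<1$ for $i\ge r$. If some $i<r$ has $v_i>0$, then the index $r-1$ failed the test. That failure reads $(k-r)g_{r-1}\ge\sum_{j\ge r}g_j$, so $tg_i\ge tg_{r-1}\ge1$. Hence $a_i=\max(0,1-tg_i)$ for every advertiser of positive value, as in Definition 5.
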